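# Policy Optimization in Nearly Linear Time for Markov Decision Processes with Few Traps via Multi-Step Trust Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning methods often fit a transition model and then improve a policy by repeated updates. The standard bounds on the number of updates grow linearly with the effective horizon $H=1/(1-\gamma)$. We show that a different quantity governs the cost. Call a set of states a *trap* if some policy can remain in it for more than $\tau$ steps on average. Let $\kappa$ be the minimum over $\tau$ of $\tau(n_\tau+1)$, where $n_\tau$ is the largest number of disjoint traps. We give a deterministic trust region method that turns any initial policy of any finite Markov decision process into an $\epsilon$-optimal one. Its number of passes over the transition matrix is polynomial in $\kappa$ and $\log(H|\mathcal S|/\epsilon)$. When $\kappa$ is polylogarithmic, it takes nearly linear work and polylogarithmic parallel depth. The method needs no mixing, density or rank condition, and no knowledge of $\kappa$. We also show that every deterministic method needs $\Omega(\kappa)$ passes in the worst case.

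## 1 Introduction

Reinforcement learning (RL) studies how to act over time so as to maximize a cumulative reward. In applications such as mobile health, decisions are made many times a day, while their effects build up over weeks. The discount factor $\gamma$ is then close to one, and the effective horizon $H=1/(1-\gamma)$ is large.

This paper is motivated by the value enhancement method of Shi, Qi, Wang and Zhou (2023). They fit the nuisance functions of an initial policy, including a transition model, and then take a trust region step. Their rate guarantee requires an initial policy that is already consistent. They observe that iterating from an arbitrary policy may take many updates, and they leave the computational cost open.

We ask how much work is needed, once a model has been fitted, to reach a nearly optimal policy from an arbitrary one. Existing answers face two difficulties.

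First, methods with cheap iterations pay for the horizon. Value iteration, policy iteration and policy mirror descent contract at rate $\gamma$, so their guarantees require about $H\log(H/\epsilon)$ iterations. This rate is essentially sharp for mirror descent (Johnson et al., 2023) and for methods that combine past Bellman residuals linearly (Goyal and Grand-Clément, 2023; Lee and Ryu, 2023). Variance reduction takes $\tilde O(\mathrm{nnz}+|\mathcal S||\mathcal A|H^2)$ time, where $\mathrm{nnz}$ counts the nonzero transition probabilities (Jin et al., 2024).

Second, general methods that are logarithmic in $H$ pay for the size of the state space. The interior point method of van den Brand et al. (2021) takes $\tilde O(|\mathcal S|^2|\mathcal A|+|\mathcal S|^{2.5})$ time, even on sparse models. A single policy can be evaluated in nearly linear time (Cohen et al., 2018). For optimization, comparable bounds use special structure, such as a state that all policies reach quickly (Akian et al., 2019) or small treewidth (Dong et al., 2021).

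The closest line of work removes the slow modes of the dynamics by aggregation or deflation (Bertsekas and Castañón, 1989; Lee et al., 2025). As Lee et al. explain, the obstacle in control is that these modes change with the policy. Their guarantee for control deflates only the leading eigenvalue.

We overcome both difficulties whenever no policy has many metastable sets. This is measured by the *trap index* $\kappa$. Theorem 1 solves every finite Markov decision process (MDP) in

$$\mathrm{nnz}\cdot\{\kappa\log(eH|\mathcal S|/\epsilon)\}^{O(1)}$$

arithmetic operations. The index never exceeds $\lceil H\rceil$ or $|\mathcal S|+1$. It is small under rapid mixing, bounded transition densities, low rank or frequent regeneration. It is also small for some sparse multichain models that have none of these properties. The traps are unknown, may depend on the policy, and may communicate at arbitrarily small and unequal rates. Theorem 2 shows that a polynomial dependence on $\kappa$ is necessary for deterministic methods.

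The method rests on a dichotomy. We enlarge the trust region so that it contains multi-step excursions away from the current policy. If long excursions are not much more profitable than short ones, duality produces a value function with half the Bellman residual. Otherwise, the long excursions must greatly increase the visitation of some trap. The second case can occur only a limited number of times before the policy reaches its target value.

Several ingredients have classical sources. The logarithmic potential follows Karmarkar (1984). The value update resembles Bellman error feature generation (Parr et al., 2007), and multi-step improvement was studied by Efroni et al. (2018). Lemma 2 is a quantitative version of the link between Doeblin's condition and quasi-compactness (Yosida and Kakutani, 1941); Arora et al. (2015) use a related link for graphs. Lemma 3 adapts the ellipsoid arguments of Grötschel et al. (1988). The lower bound uses a resisting oracle (Nemirovski and Yudin, 1983).

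Section 2 gives the setting and defines the trap index. Section 3 presents the method, and Section 4 states its guarantees. Section 5 contains examples and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Value function and the optimal policy

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition probabilities $p(s'|a,s)$, rewards $r(a,s)\in[0,1]$ and discount factor $\gamma\in(0,1)$. In the offline setting, these are the fitted quantities. The value function of a policy is

$$V^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\{r(A_t,S_t)\mid S_0=s\},$$

and $V^*=\max_\pi V^\pi$. A policy is *$\epsilon$-optimal* if $V^*(s)-V^\pi(s)\le\epsilon$ for every $s$.

A *pass* is one multiplication of a vector by the transition matrix or its transpose. Thus a Bellman backup is one pass, and so is moving a state-action distribution forward by one step. Running times count operations on real numbers, including comparisons and square roots.

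### 2.2 Additional notation

It is convenient to replace discounting by restarts. The *restart kernel* is

$$P(s'|a,s)=\gamma\,p(s'|a,s)+(1-\gamma)/|\mathcal S|.$$

Write $(Pv)(a,s)=\sum_{s'}P(s'|a,s)v(s')$. For a stationary policy $\pi$, let $P_\pi$ be the induced matrix on states and $d^\pi$ its stationary distribution. This is the discounted visitation distribution from a uniform start.

A *flow* is a nonnegative function $f$ on $\mathcal A\times\mathcal S$. Its state marginal and net inflow are

$$\bar f(s)=\sum_a f(a,s),\qquad z(f)=P^\top f-\bar f .$$

We use the same notation for signed functions. For a vector $x$ on states, $\pi x$ denotes the function $\pi(a|s)x(s)$. Define the normalized value

$$J(\pi)=\langle r,\pi d^\pi\rangle=\frac1{H|\mathcal S|}\sum_sV^\pi(s),\qquad J^*=\max_\pi J(\pi).$$

Hence $J^*-J(\pi)\le\epsilon/(H|\mathcal S|)$ implies that $\pi$ is $\epsilon$-optimal.

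For any vector $v$, and any flow $d=\pi\bar d$ of total mass one,

$$J^*\le\max_{a,s}\,(r+Pv-v)(a,s),\qquad J(\pi)\ge\langle r,d\rangle-H\|z(d)\|_1. \tag{1}$$

The first inequality holds because $Pv-v$ has mean zero under every stationary flow. For the second, note that $(P_\pi^\top-I)(\bar d-d^\pi)=z(d)$. The matrix $P_\pi^\top$ contracts zero-sum vectors by $\gamma$ in $\ell_1$, so $\|\bar d-d^\pi\|_1\le H\|z(d)\|_1$.

### 2.3 Traps

For $B\subseteq\mathcal S$, define its holding time under the original kernel $p$ by

$$h_B(s)=\max_\pi\sum_{t\ge0}\gamma^t\,{\Pr}^\pi(S_0,\dots,S_t\in B\mid S_0=s).$$

This is a discounted control problem, so the maximum over all policies is attained by a deterministic stationary one (Puterman, 1994, Section 6.2).

Call $B$ a *$\tau$-trap* if $\max_s h_B(s)>\tau$. Let $n_\tau$ be the largest number of pairwise disjoint $\tau$-traps. The *trap index* is

$$\kappa=\min_{\tau\in\{1,2,\dots\}}\tau\,(n_\tau+1).$$

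Policies that witness disjoint traps can be combined into one policy. Therefore $n_\tau$ is the largest number of disjoint metastable sets that a single deterministic stationary policy can have at time scale $\tau$.

## 3 Multi-Step Trust Region Optimization

Trust region policy optimization maximizes the average advantage of a new policy under the visitation distribution of the old one (Kakade and Langford, 2002; Schulman et al., 2015). At long horizons, this update has three weaknesses.

1. It tests only one action before returning to the old policy, whereas a profitable cycle may require many coordinated actions.
2. A tiny imbalance between two traps can change the visitation distribution completely.
3. A rarely visited trap contributes almost nothing to the objective, even when the optimal policy spends all its time there.

We address the first with multi-step excursions, the second with a balance constraint, and the third with an adaptively chosen critic.

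### 3.1 Excursions and critics

Fix a target level $\theta\in[0,1]$ and put $c=r-\theta$. We call any vector $v$ on states a *critic*, and define its advantage by

$$A^v=c+Pv-v.$$

When $v=V^\pi$ and $\theta=J(\pi)$, this is the usual advantage function of $\pi$.

For a positive vector $\rho$, the $j$-step trust region is

$$\mathcal F_j(\rho)=\{f_0+\dots+f_{j-1}:\ f_i\ge0,\ \ \bar f_0\le\rho,\ \ \bar f_i\le P^\top f_{i-1}\text{ for }i\ge1\}.$$

Its elements are excursions that start with mass at most $\rho$, act freely, and stop within $j$ steps. Every such flow satisfies

$$z(f)\ge-\rho,\qquad \|z(f)\|_1\le2\|\rho\|_1, \tag{2}$$

because $z(f)$ is the stopped mass minus the starting mass.

Maximizing a linear function over $\mathcal F_j(\rho)$ is an optimal stopping problem and takes $O(j)$ passes. In particular, set $u_0^v=0$ and

$$u_{j+1}^v=\max\{0,\ \max_a(A^v+Pu_j^v)\}.$$

Backward induction gives

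$$\max_{f\in\mathcal F_j(\rho)}\langle f,A^v\rangle=\langle\rho,u_j^v\rangle,\qquad (v+u_j^v)(s)=\max_{\pi,\ \varsigma\le j}\mathbb E^\pi_s\Big\{\sum_{t<\varsigma}c(A_t,S_t)+v(S_\varsigma)\Big\}. \tag{3}$$

Here the chain follows $P$, and the maximum is over all policies and stopping times. For a length $T$ specified below, we measure the Bellman residual of a critic by

$$U(v)=\langle\rho,u_T^v\rangle .$$

**Proposition 1.** *For every critic $v$, there is $i\in\{0,T,\dots,7T\}$ such that*

$$U(v+u_i^v)\le\tfrac18\langle\rho,u_{8T}^v\rangle .$$

*Proof.* Let $v^+=v+u_i^v$. An excursion of length at most $T$, followed by one of length at most $i$, has length at most $i+T$. By (3), $u_T^{v^+}\le u_{i+T}^v-u_i^v$. The eight right-hand sides sum to $u_{8T}^v$. ∎

### 3.2 The complete algorithm

For now, let $\kappa$ be a known integer upper bound on the trap index. Put $\epsilon_0=\epsilon/(5H|\mathcal S|)$ and

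$$\ell=15\log_2Z,\qquad N=256\kappa,\qquad m=8\kappa\ell^2,\qquad M=24Nm,\qquad T=16\kappa M\ell .$$

Here $Z$ is the smallest power of two for which

$$Z\ge100\max\{T,\ H^2|\mathcal S|^2/\epsilon\}.$$

Since $T$ is polynomial in $\kappa$ and $\log Z$, we have $\ell=O\{\log(e\kappa H|\mathcal S|/\epsilon)\}$.

The algorithm maintains a nearly stationary flow $d$, which it does not normalize. Write

$$\rho=\bar d,\qquad \pi=d/\rho,\qquad K=P_\pi^\top,\qquad v_0=\sum_{j<m}P_\pi^jc_\pi,$$

where $c_\pi(s)=\sum_a\pi(a|s)c(a,s)$. Given a critic $v$, it searches for $f\in\mathcal F_{8T}(\rho)$ such that

$$\langle f,A^{v_0}\rangle\ge0,\qquad K^mz(f)=0,\qquad \langle f,A^v\rangle\ge4U(v). \tag{4}$$

To interpret these constraints, let the current policy carry the net inflow for $m$ steps:

$$F=f+\pi\sum_{j<m}K^jz(f). \tag{5}$$

Direct substitution gives

$$z(F)=K^mz(f),\qquad \langle c,F\rangle=\langle f,A^{v_0}\rangle. \tag{6}$$

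So the first two constraints in (4) say that $F$ is stationary and has nonnegative reward in excess of $\theta$. The third requires a gain that short excursions cannot deliver.

> **Algorithm 1: testing the level $\theta$.**
>
> **Step 1.** Approximate the stationary flow of the initial policy $\pi_{\rm old}$, and call it $d$.
>
> **Step 2.** Compute $\rho,\pi,v_0$ from $d$. Set $v=v_0$.
>
> **Step 3.** If $U(v)\le Z^{-2}$, stop and report that $J^*\le\theta+\epsilon_0$. Otherwise, apply the solver of Appendix A.3 to (4).
>
> **Step 4.** If the solver certifies infeasibility, it yields a critic $v'$ with $\langle\rho,u_{8T}^{v'}\rangle<4U(v)$. Replace $v$ by the critic that Proposition 1 constructs from $v'$. Return to Step 3.
>
> **Step 5.** If the solver returns an approximate solution $f$, replace $d$ by $d+F/M$. If $\|d\|_1>1/\epsilon_0$, stop and output the policy $d/\bar d$. Otherwise, return to Step 2.

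The complete method bisects on $\theta$. When the trap index is unknown, it tries $\kappa=1,2,4,\dots$ and checks each conclusion using (1).

## 4 Theory

Section 4.1 bounds the cost of the method. Section 4.2 shows that dependence on the trap index is necessary.

### 4.1 The cost of value enhancement

Let $L=\log(eH|\mathcal S|/\epsilon)$.

**Theorem 1.** *For every finite MDP, every stationary initial policy and every $\epsilon\in(0,1]$, the method of Section 3 returns an $\epsilon$-optimal stationary policy. It is deterministic and does not need to know the trap index $\kappa$. It uses*

$$O\{(\kappa L)^{13}\}\ \text{passes}\qquad\text{and}\qquad \mathrm{nnz}\cdot(\kappa L)^{O(1)}\ \text{arithmetic operations}.$$

*These operations can be arranged in parallel depth $(\kappa L)^{O(1)}\log(2|\mathcal A|)$. All constants are absolute.*

For a given trap index, the horizon, the accuracy and the number of states enter the number of passes only through $L$. The number of actions does not enter it at all. The initial policy need not be consistent, and no margin condition is required.

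The trap index is stable under estimation error, which gives the following offline guarantee.

**Corollary 1.** *Suppose the true MDP has trap index $\kappa$. Let the fitted rewards $\hat r\in[0,1]$ and fitted transitions $\hat p$ satisfy*

$$\|\hat r-r\|_\infty\le\xi_r,\qquad \max_{a,s}\mathcal D_{\rm TV}\{\hat p(\cdot|a,s),p(\cdot|a,s)\}\le\xi_p\le\frac1{2\kappa}.$$

*Applied to the fitted model, the method uses $O\{(\kappa L)^{13}\}$ passes. Its output is $(\epsilon+2H\xi_r+2H^2\xi_p)$-optimal in the true MDP.*

The model accuracy needed for fast computation is thus $1/(2\kappa)$, whatever the horizon. The last two error terms are the usual plug-in terms. Any sharper analysis of approximate planning in the fitted model applies equally to this output.

### 4.2 Necessity of the dependence on traps

**Theorem 2.** *Let $k\ge1$. Consider any deterministic algorithm that knows the rewards and $\gamma$, but accesses $p$ through at most $k$ passes. There is a two-action MDP with $4(k+1)^3+2$ states such that*

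$$\kappa\le3(k+1),\qquad n_\tau\le2+\frac{3k}{\tau-1}\quad\text{for all integers }\tau\ge2,$$

*and the output $\pi$ of the algorithm satisfies*

$$\max_s\{V^*(s)-V^\pi(s)\}\ge\gamma^{k+1}H/4.$$

When $k+1\le H/2$, this loss is at least $H/8$, a constant fraction of the range of values. So $\Omega(\kappa)$ passes are necessary in the worst case. The bound on $n_\tau$ shows that the number of traps and their time scale both contribute to this cost. Together, the two theorems determine the deterministic pass complexity up to a polynomial and logarithmic factors.

## 5 Examples

The following bounds cover several standard models.

**Proposition 2.**

*(a) Always, $\kappa\le\min\{\lceil H\rceil,\ |\mathcal S|+1\}$.*

*(b) Let $C,k$ be positive integers and $\delta\in(0,1]$. Suppose each deterministic stationary policy $\pi$ has a distribution $\mu_\pi$ such that, for all $s$ and $B$,*

$$\mu_\pi(B)\le1/C\quad\Longrightarrow\quad{\Pr}^\pi(S_k\in B\mid S_0=s)\le1-\delta .$$

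*Then $\kappa\le C\lceil k/\delta\rceil$.*

*(c) Suppose some set of $n$ states is reached in expected time at most an integer $\tau\ge1$, from every state and under every policy. Then $\kappa\le\tau(n+1)$.*

*(d) If every row of $\hat p$ is within total variation distance $1/(2\tau)$ of the corresponding row of $p$, then $n_{2\tau}(\hat p)\le n_\tau(p)$.*

Part (b) is Doeblin's condition, with a reference measure that may depend on the policy. All the bounds below are uniform in $\gamma$.

**Bounded densities.** Suppose the $k$-step transition probabilities of each policy are at most $C\mu_\pi$. Then $\kappa\le4Ck$. A condition with $k>1$ is natural when the state concatenates recent measurements, as in the diabetes application of Shi et al. (2023).

**Low rank.** Suppose the transition matrix of each policy has rank at most $C$. Choose a basis of rows that spans the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, so it is dominated by their sum. Hence $\kappa\le4C$.

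**Rapid mixing.** Suppose every deterministic stationary policy is within total variation distance $1/4$ of its stationary distribution after $t$ steps, from every start. Part (b) with $C=2$ and $\delta=1/4$ gives $n_{4t}\le1$ and $\kappa\le8t$.

**Nearly decomposable models.** Take $n$ closed blocks, each mixing in $t$ steps in the sense above. Every trap contains a trap within one block, so $n_{4t}\le n$. Now alter every row arbitrarily, by at most $1/(8t)$ in total variation. Part (d) gives $\kappa\le8t(n+1)$.

For instance, each block may be a shift register on $\{0,1\}^t$ fed by fair coins. The altered model can be sparse, with rank and one-step density bound of order $|\mathcal S|$, and with no quickly reached small set of states. Its mixing time can be arbitrarily large or infinite. Nevertheless $\kappa=O(n\log|\mathcal S|)$, so Theorem 1 gives nearly linear time for polylogarithmic $n$.

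## 6 Discussion

We have shown that, when the number and time scale of the traps are small, a long horizon adds only logarithmic factors to the cost of policy optimization. The algorithm never identifies the traps. It detects them by comparing excursions of two lengths.

The result has several limitations. The exponent 13 and the constants are large, so the method establishes a complexity bound and is not proposed as a practical solver. The best exponent of $\kappa$ remains open. The running time is stated in real arithmetic, and the lower bound covers only deterministic algorithms. The index is large when the agent can stand still in many places, as in many navigation tasks. Finally, we optimize over all policies of a finite model, whereas Shi et al. (2023) work with a prespecified policy class.

## Appendix A: Technical lemmas

Throughout this appendix, chains follow the restart kernel $P$. The parameters are those of Section 3.2, with $\kappa$ at least the trap index.

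### A.1 A measure that charges every slow set

**Lemma 1.** *There is a distribution $\mu$ on $\mathcal S$ with the following property. If $\mu(B)<1/N$, then from every state and under every policy,*

$$\Pr(S_0,\dots,S_{8\kappa-1}\in B)\le1/2 .$$

The measure $\mu$ is used only in the analysis.

*Proof.* Choose $\tau$ and $n=n_\tau$ with $\tau(n+1)\le\kappa$.

Suppose $B$ is not a $\tau$-trap and $|B|\le|\mathcal S|/2$. The expected time spent in $B$ before an exit or a restart is at most $\tau$. Each restart lands in $B$ with probability at most $1/2$. So the expected exit time under $P$ is at most $2\tau$, under any policy. In a disjoint family, at most one set has more than $|\mathcal S|/2$ elements. Hence at most $n+1$ disjoint sets can have expected exit time above $2\tau$.

Call $B$ *slow* if some initial state and policy keep $S_0,\dots,S_{8\tau-1}$ in $B$ with probability above $1/2$. Fix one such witness for each slow set. Since $\tau\le\kappa$, it suffices to find $\mu$ that gives every slow set mass at least $1/N$.

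Suppose no such $\mu$ exists. By the minimax theorem, there is a distribution on slow sets under which each state is covered with probability less than $1/N$. Draw $B_1,\dots,B_{2(n+2)}$ independently from it. Let $q_i$ be the probability that the first $8\tau$ states of the witness chain of $B_i$ meet another sampled set. A union bound gives

$$\mathbb E q_i\le 8\tau(2n+3)/N<1/8 .$$

So for some draw, at least $n+2$ indices have $q_i<1/4$.

The sets $B_i'=B_i\setminus\bigcup_{j\ne i}B_j$ are disjoint. For each of these $n+2$ indices, the witness chain stays in $B_i'$ for $8\tau$ steps with probability above $1/4$. Its expected exit time therefore exceeds $2\tau$. This is a contradiction. ∎

### A.2 Each policy has few slow modes

**Lemma 2.** *Let $k=8\kappa\ell$ and $R=8Nk^2$. For every stationary policy $\pi$, with $K=P_\pi^\top$, there is a subspace $W$ of dimension at most $R$ such that*

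$$\operatorname{dist}_2(K^mx,W)\le Z^{-14}\|x\|_1\quad\text{for all }x .$$

*Proof.* The claim is trivial if $R\ge|\mathcal S|$, so assume otherwise. For each state $s$, put

$$B_s=\Big\{y:\ \sum_{j<k}P_\pi^j(s,y)>Nk\,\mu(y)\Big\}.$$

Then $\mu(B_s)<1/N$. By Lemma 1, the chain from $s$ is outside $B_s$ at some time $j<k$, except with probability at most $2^{-\ell}$.

Split $P_\pi^k=Q+E$ according to whether this happens. Both matrices are nonnegative, and the row sums of $E$ are at most $2^{-\ell}$. Moreover,

$$Q(s,\cdot)\le\sum_{j<k}\sum_{y\notin B_s}P_\pi^j(s,y)P_\pi^{k-j}(y,\cdot)\le Nk\sum_{j=1}^k\mu P_\pi^j\le2Nk^2\mu',$$

where $\mu'$ is the equal mixture of $k^{-1}\sum_{j=1}^k\mu P_\pi^j$ and the uniform distribution.

Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values on $L_2(\mu')$. Since the row sums of $Q$ are at most one,

$$\sum_i\sigma_i(Q)^2=\sum_{s,y}\mu'(s)\frac{Q(s,y)^2}{\mu'(y)}\le2Nk^2=R/4 .$$

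Horn's (1950) inequality states that $\prod_{i\le R}\sigma_i(XY)\le\prod_{i\le R}\sigma_i(X)\sigma_i(Y)$. Combining it with the arithmetic-geometric mean inequality gives

$$\sigma_R(Q^\ell)\le\Big\{\prod_{i\le R}\sigma_i(Q)\Big\}^{\ell/R}\le2^{-\ell}.$$

Since $\mu'\ge1/(2|\mathcal S|)$, the matrix $Q^\ell$ is within $\sqrt{2|\mathcal S|}\,2^{-\ell}$ of a matrix of rank below $R$, in the $\ell_\infty$ operator norm. Also $m=k\ell$, so $\|P_\pi^m-Q^\ell\|_{\infty\to\infty}\le\ell2^{-\ell}$. The two errors sum to at most $Z2^{-\ell}=Z^{-14}$. Transposing and using $\|\cdot\|_2\le\|\cdot\|_1$ proves the claim. ∎

### A.3 Feasibility near an unknown subspace

**Lemma 3.** *Let $\mathcal Y\subset\mathbb R^D$ be compact, convex and contained in the ball of radius $\Lambda$ about the origin. Suppose all its points are within distance $b\le\Lambda$ of an unknown subspace of dimension $R'\ge1$. Using $O\{R'^3\log(2\Lambda/b)\}$ maximizations of linear functions over $\mathcal Y$, one can find either*

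*(a) a convex combination $y$ of the maximizers with $\|y\|_2\le8b$, or*

*(b) a vector $w$ with $\langle w,y\rangle<0$ for every $y\in\mathcal Y$.*

*The remaining work is a number of scalar and vector operations polynomial in $R'$ and $\log(2\Lambda/b)$.*

*Proof.* Maintain orthonormal vectors $e_1,\dots,e_j$, starting with $j=0$. Let $\Pi$ be the projection onto their span. We first obtain either outcome (b) or a point $y\in\mathcal Y$ with $\|\Pi y\|_2\le2b$. For $j=0$, any maximizer will do.

For $j\ge1$, run the central-cut ellipsoid method in this span, starting from its unit ball. At the center $w$, compute a maximizer $y$ of $\langle w,\cdot\rangle$. If $\langle w,y\rangle<0$, return (b). If $\Pi y=0$, we have the required point. Otherwise, keep the half-space

$$\{w':\langle w'-w,y\rangle\le0\}.$$

It contains every $w'$ with $\langle w',y\rangle\le0$. Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2j+2)}$ (Grötschel et al., 1988).

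Suppose the convex hull of the projected maximizers is farther than $b$ from the origin. Then some unit vector $u$ in the span has $\langle u,y\rangle<-b$ for all of them. The ball of radius $b/(2\Lambda)$ about $u/2$ has therefore never been cut. By volume, this is impossible after $O\{j^2\log(2\Lambda/b)\}$ steps.

At that point, a convex combination with $\|\Pi y\|_2\le2b$ is found by approximately solving a convex quadratic program. Its size is independent of $D$, and the ellipsoid method solves it within the stated work.

If $\|y\|_2\le8b$, return (a). Otherwise, $y-\Pi y$ has norm above $6b$ and is within $3b$ of the unknown subspace. Normalize it to obtain $e_{j+1}$, and repeat. Each $e_i$ has squared projection at least $3/4$ on the unknown subspace. These squared projections sum to at most $R'$, so $j\le4R'/3$. ∎

### A.4 Long excursions that gain must overload a slow set

**Lemma 4.** *Let $f$ be a flow with $z(f)\ge-\rho$, and put $B=\{s:\bar f(s)>M\rho(s)\}$. If $\mu(B)<1/N$, then for every critic $v$,*

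$$\langle f,A^v\rangle\le2U(v)+2\|\rho\|_1\|A^v\|_\infty T2^{-\ell}.$$

*Proof.* We decompose $f$ into short excursions. Assume $f\ne0$. Then $g=P^\top f$ is positive, because of restarts. Define

$$q(s)=\min\{1,\bar f(s)/g(s)\}\,\{1-\mathbb I(s\notin B)/M\},\qquad y=\bar f-qg .$$

The assumption on $z(f)$ and the definition of $B$ give

$$0\le y=(\bar f-g)_++\min(\bar f,g)\,\mathbb I_{B^c}/M\le2\rho .$$

Let $\pi'=f/\bar f$, with an arbitrary choice where $\bar f=0$. Then

$$\bar f=y+\operatorname{diag}(q)P_{\pi'}^\top\bar f. \tag{7}$$

Run $\pi'$, and at each time $t\ge1$ stop with probability $1-q(S_t)$. Denote the stopping time by $\varsigma$. By Lemma 1, each block of $8\kappa$ consecutive times includes a visit to $B^c$ with conditional probability at least $1/2$. So each block stops the chain with conditional probability at least $1/(2M)$. From every initial state,

$$\mathbb E(\varsigma-T)_+\le8\kappa\sum_{i\ge2M\ell}\Big(1-\frac1{2M}\Big)^i\le16\kappa Me^{-\ell}\le T2^{-\ell}.$$

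In particular, the chain stops almost surely. Iterating (7) then shows that $f$ is the occupation measure of the stopped chain started from $y$. Truncating at time $T$ gives

$$\langle f,A^v\rangle=\sum_sy(s)\,\mathbb E_s\sum_{t<\varsigma}A^v(A_t,S_t)\le\langle y,u_T^v\rangle+\|y\|_1\|A^v\|_\infty T2^{-\ell}.$$

The claim follows from $y\le2\rho$ and $u_T^v\ge0$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

In Parts 1–4, $\kappa$ is an upper bound on the trap index. Put $\beta=Z^{-6}$.

**Part 1: initialization.** Let $K=P_{\pi_{\rm old}}^\top$. Apply Lemma 3, with $b=\beta$, to the set

$$\{K^m(K-I)x:\ x\text{ a probability vector}\}.$$

Lemma 2 supplies the subspace, and each maximization takes $O(m)$ passes. The set contains the origin, so outcome (a) occurs for some $x$. Put $d=\pi_{\rm old}K^mx$. Then

$$\|d\|_1=1,\qquad \bar d\ge1/(H|\mathcal S|),\qquad \|z(d)\|_1\le8\beta\sqrt{|\mathcal S|}\le Z^{-5}.$$

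We show by induction that, at every visit to Step 2 of the algorithm,

$$d\ge0,\qquad\min_s\rho(s)\ge Z^{-1},\qquad\|\rho\|_1\le Z,\qquad\|z(d)\|_1\le Z^{-4}. \tag{8}$$

**Part 2: the critic loop.** Assume (8). We maintain

$$U(v)\le Z^2,\qquad\|v\|_\infty\le Z^9/4. \tag{9}$$

The second bound implies $\|A^v\|_\infty\le Z^9$. Both bounds hold for $v_0$, since $\|v_0\|_\infty\le m$ and (3) gives $U(v_0)\le Z(T+2m)$.

If $U(v)\le Z^{-2}$, then $A^v\le u_T^v\le Z^{-1}\le\epsilon_0$ everywhere. By (1), the report $J^*\le\theta+\epsilon_0$ is correct.

Otherwise, let $\mathcal Y$ consist of the vectors $(x_0,\,x_1,\,K^mz(f)+e)$ with $f\in\mathcal F_{8T}(\rho)$, $\|e\|_2\le\beta$, and

$$-Z^{12}\le x_0\le\langle f,A^{v_0}\rangle,\qquad -Z^{12}\le x_1\le\langle f,A^v\rangle-4U(v).$$

Both intervals are nonempty for every $f$, because $\|f\|_1\le8TZ$. The set is compact and convex, and its points have norm at most $Z^{13}$. By (2) and Lemma 2, it lies within $2\beta$ of a subspace of dimension at most $R+2$.

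Consider maximizing the linear function with coefficients $(\lambda_0,\lambda_1,w)$. We take $x_i$ at its upper limit if $\lambda_i\ge0$, and at its lower limit otherwise. We take $e$ in the direction of $w$. Writing $\lambda_i^+=\max(\lambda_i,0)$ and $h=P_\pi^mw$, it remains to maximize

$$\langle f,\ \lambda_0^+A^{v_0}+\lambda_1^+A^v+Ph-h\rangle$$

over $\mathcal F_{8T}(\rho)$. This takes $O(T)$ passes. Now apply Lemma 3 with $b=2\beta$.

*Outcome (b).* A negative $\lambda_i$ contributes a positive amount at the lower limit of $x_i$, and this amount can be dropped. Hence, for every $f\in\mathcal F_{8T}(\rho)$,

$$\langle f,\ \lambda_0^+A^{v_0}+\lambda_1^+A^v+Ph-h\rangle+\beta\|w\|_2<4\lambda_1^+U(v).$$

Taking $f=0$ shows that $\lambda_1^+>0$. Rescale so that $\lambda_0^++\lambda_1^+=1$, and put

$$v'=\lambda_0^+v_0+\lambda_1^+v+h .$$

By (3),

$$\langle\rho,u_{8T}^{v'}\rangle<4U(v),\qquad\|h\|_\infty\le\|w\|_2\le4Z^8.$$

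By Proposition 1, Step 4 at least halves $U$. So there are at most $4\log_2Z\le\ell$ such updates before $U\le Z^{-2}$. By (3), each update increases the bound on $\|v\|_\infty$ by at most $4Z^8+7T$. Since $\ell\le Z/100$, the bounds (9) persist.

*Outcome (a).* The corresponding convex combination $f\in\mathcal F_{8T}(\rho)$ satisfies

$$\langle f,A^{v_0}\rangle\ge-16\beta,\qquad\langle f,A^v\rangle\ge4U(v)-16\beta,\qquad\|K^mz(f)\|_1\le17\beta\sqrt{|\mathcal S|}\le Z^{-5}. \tag{10}$$

The error term in Lemma 4 is at most $Z^{-4}$, whereas $U(v)>Z^{-2}$. The second inequality in (10) therefore violates the conclusion of that lemma. It follows that

$$\mu\{\bar f>M\rho\}\ge1/N. \tag{11}$$

**Part 3: the flow update.** We have $K\rho-\rho=z(d)$, and $K$ does not increase $\ell_1$ norms. By (8), for all $j<m$,

$$K^j\rho\le\rho+mZ^{-4}\le2\rho .$$

Together with (2) and (5), this gives $F\ge f-2md$. Thus the updated flow satisfies

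$$d^+=d+F/M\ \ge\ (1-2m/M)\,d+f/M\ \ge0 .$$

Define the potential $\Phi(d)=\sum_s\mu(s)\log\bar d(s)$. We have $\bar d^+\ge(1-2m/M)\rho$ everywhere, and $\bar d^+\ge2(1-2m/M)\rho$ on the set in (11). Therefore

$$\Phi(d^+)-\Phi(d)\ge\frac{\log2}{N}-\frac{4m}{M}\ge\frac1{2N}.$$

After $i$ updates,

$$\log\|d\|_1\ge\Phi(d)\ge-\log(H|\mathcal S|)+\frac i{2N}. \tag{12}$$

So the mass exceeds $1/\epsilon_0$ after at most $N\ell<Z$ updates.

We now complete the induction. By (6) and (10), each update adds at most $Z^{-5}$ to $\|z(d)\|_1$, so the total stays at most $Z^{-4}$. By (12), $\|d\|_1\ge1/(H|\mathcal S|)$. Restarts then give

$$\bar d=P^\top d-z(d)\ge(H|\mathcal S|)^{-2}-Z^{-4}\ge Z^{-1}.$$

If the algorithm continues, then $\|d\|_1\le1/\epsilon_0\le Z$. This proves (8).

**Part 4: termination and bisection.** Initially $\langle c,d\rangle\ge-1$. By (6) and (10), each update lowers this quantity by at most $16\beta$, so it stays at least $-2$. Suppose the algorithm stops in Step 5, and let $\hat d=d/\|d\|_1$. Then

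$$\langle r,\hat d\rangle\ge\theta-2\epsilon_0,\qquad H\|z(\hat d)\|_1\le\epsilon_0 .$$

By (1), the output satisfies $J(\pi)\ge\theta-3\epsilon_0$.

Each run therefore certifies either $J^*\le\theta+\epsilon_0$, or $J(\pi)\ge\theta-3\epsilon_0$ for an explicit policy. Start with the interval $[0,1]$ and the policy $\pi_{\rm old}$, and bisect until the interval has length at most $\epsilon_0$. The policy attached to its lower endpoint satisfies

$$J^*-J(\pi)\le5\epsilon_0=\epsilon/(H|\mathcal S|),$$

so it is $\epsilon$-optimal.

**Part 5: cost and adaptation.** The number of passes is bounded by the product of the following factors.

| Loop | Count |
|---|---|
| Levels $\theta$ | $O(\ell)$ |
| Flow updates per level | $O(\kappa\ell)$ |
| Critics per flow update | $O(\ell)$ |
| Maximizations per critic | $O(R^3\ell)=O(\kappa^9\ell^7)$ |
| Passes per maximization | $O(T)=O(\kappa^3\ell^3)$ |

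The product is $O\{(\kappa\ell)^{13}\}$. All other work consists of $(\kappa\ell)^{O(1)}$ scalar operations and operations on vectors of length $O(|\mathcal S||\mathcal A|)$. A pass or a vector operation takes $O(\mathrm{nnz})$ work and $O\{\log(2|\mathcal S||\mathcal A|)\}$ depth.

When the trap index is unknown, try the guesses $1,2,4,\dots$. Abandon a guess if its run exceeds the bounds above, violates (8), or reaches a conclusion that (1) does not confirm. Every accepted answer is then correct. A guess at least as large as the true index is never abandoned. The last guess is at most $2\kappa\le2(|\mathcal S|+1)$, so $\ell=O(L)$ throughout. Summing over the guesses proves the theorem. ∎

### B.2 Proofs of Proposition 2 and Corollary 1

(a) Every holding time is at most $H$, so $n_{\lceil H\rceil}=0$. Also $n_1\le|\mathcal S|$.

(b) Put $\tau=\lceil k/\delta\rceil$, and suppose there are $C$ disjoint $\tau$-traps. Combine their witnesses into one deterministic stationary policy $\pi$. One of the traps has $\mu_\pi$-measure at most $1/C$. Its holding time is at most $k\sum_{i\ge0}(1-\delta)^i\le\tau$, a contradiction. Hence $n_\tau\le C-1$.

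(c) Every $\tau$-trap contains one of the $n$ states.

(d) Suppose $B$ is not a $\tau$-trap for $p$. Then $0\le h_B\le\tau$, and on $B$ we have $h_B\ge1+\gamma\,p\,h_B$ for every action. Since $|(\hat p-p)h_B|\le1/2$, it follows that on $B$,

$$2h_B\ge1+\gamma\,\hat p\,(2h_B)$$

for every action. Iterating shows that the holding time under $\hat p$ is at most $2h_B\le2\tau$.

For the corollary, apply (d) at the minimizing $\tau$, which is at most $\kappa$. The fitted model then has trap index at most $2\kappa$. Subtracting the Bellman equations of the two models gives

$$\|V^\pi-\hat V^\pi\|_\infty\le H\xi_r+H^2\xi_p$$

for every stationary $\pi$. Apply this bound to the output policy and to an optimal policy. ∎

### B.3 Proof of Theorem 2

**The family of models.** Take layers $X_0,\dots,X_k$, each with $D=4(k+1)^2$ states, and two absorbing states $\oplus$ and $\ominus$. The reward is one at $\oplus$ and zero elsewhere. The actions are $a=\pm1$.

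Each layer carries a vector $\chi_h\in[-1,1]^{X_h}$ with sum zero. For $x\in X_h$ and $y\in X_{h+1}$, let

$$p(y|a,x)=\begin{cases}\{1+a\,\chi_0(x)\chi_1(y)\}/D,&h=0,\\ \{1+\chi_h(x)\chi_{h+1}(y)\}/D,&1\le h<k.\end{cases}$$

From $x\in X_k$, the chain moves to $\oplus$ with probability $\{1+\chi_k(x)\}/2$, and to $\ominus$ otherwise.

**Choosing the vectors.** We may assume that the algorithm makes exactly $k$ passes. The input to a pass is either one state vector $v$, or the two state vectors $f(\pm1,\cdot)$.

On receiving the $j$th input, we fix $\chi_{k+1-j}$. We choose it orthogonal to the constants and to the restrictions of the first $j$ inputs to its layer. After the algorithm outputs $\pi$, we choose $\chi_0$ orthogonal to the constants, to all inputs and to $\pi(1|\cdot)$, each restricted to $X_0$.

Each choice imposes at most $2k+2$ homogeneous linear equations. Take a vertex of the corresponding section of the cube. At least $D-2k-2$ of its coordinates equal $\pm1$, so

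$$\|\chi_h\|_1/D\ \ge\ \|\chi_h\|_2^2/D\ \ge\ 1-\frac1{2(k+1)}. \tag{13}$$

We check that the $j$th answer depends only on vectors that are already fixed. In a backup, $\chi_h$ with $h\le k-j$ affects the answer on $X_h$ only through the factor $\langle\chi_{h+1},v\rangle$. It affects the answer on $X_{h-1}$ only through $\langle\chi_h,v\rangle$. Both inner products vanish. In a transposed pass, the nonuniform part of the inflow from $X_h$ is a multiple of $\chi_{h+1}$. Its coefficient is a combination of $\langle\chi_h,f(\pm1,\cdot)\rangle$, which vanish for $h\le k+1-j$. All answers are therefore consistent with the final MDP.

**The loss.** Put $\varrho=\prod_{h=1}^k\|\chi_h\|_2^2/D$. Taking action $a$ at $x\in X_0$ has value

$$\gamma^{k+1}H\{1+a\,\chi_0(x)\varrho\}/2 .$$

By the choice of $\chi_0$, the average of $a\chi_0(x)$ over $X_0$ under $\pi$ is zero. The average loss over $X_0$ is therefore $\gamma^{k+1}H\varrho\|\chi_0\|_1/(2D)$. By (13) and Bernoulli's inequality, this is at least $\gamma^{k+1}H/4$.

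**The traps.** A set without an absorbing state has holding time at most $k+1$. Thus $n_{k+1}\le2$ and $\kappa\le3(k+1)$.

For such a set $B$, call a layer $X_h$ with $h\ge1$ *heavy* if $|B\cap X_h|>D/4$. On entering any other layer, the chain lands in $B$ with probability at most $1/2$. So the holding time is at most two plus the number of heavy layers. A $\tau$-trap must then have at least $\tau-1$ heavy layers. Each layer is heavy for at most three disjoint sets, which gives $n_\tau\le2+3k/(\tau-1)$. ∎
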